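# Kernel estimation of the intensity of Cox processes with a densely observed co-process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Events such as insurance claims, neural spikes or price drops often occur at a rate driven by an observable process. Klutchnikoff and Massiot [10] model this by a Cox process $N$ whose intensity depends on an $\mathbb R^d$-valued co-process $Z$ through its values at random times $S_1<S_2<\cdots$:

$$\lambda(t,Z)=\theta_S\big(t,\vec Z_S(t)\big),\qquad \vec Z_S(t)=(Z_{S_1},\dots,Z_{S_{M_t}}).$$

Here $M_t$ is the number of observation times up to $t$. From $n$ copies of $(N,Z)$ sharing these times, they build a product kernel estimator with bandwidths $h$ in time and $\eta$ in space. With $S$ held fixed, their theory requires $\eta\to0$ and $nh\eta^{dM_t}\to\infty$, and leads to the choice $h=\eta=n^{-1/(5+dM_t)}$.

Their simulations lie far outside this theory. The co-process is Brownian, $M_t$ reaches $59$, and $n$ is at most $10^4$. For these values the recommended bandwidth is $0.87$ and $nh\eta^{M_t}<2$. Yet the reported relative error is $7\%$. Why does the estimator work, and how many observation times can it bear?

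We answer this question for a Brownian co-process by letting $M_t$ grow with $n$. The factor $\eta^{dM_t}$ has to be replaced by $e^{-D}$, where the *effective dimension* $D$ is an explicit multiple of $\sqrt{M_t}/\eta$. If $\log(nh)/D\to\sqrt\alpha$, there are three regimes.

- For $\alpha>2$ the estimator is consistent and has Gaussian fluctuations.
- For $1<\alpha<2$ it is consistent and has $\alpha$-stable fluctuations.
- For $0<\alpha<1$ it converges to zero, whatever the intensity.

The bandwidth $\eta$ need not tend to zero. With the recommended $\eta$, the risk *decreases* like $M_t^{-1/2}$ until $M_t$ reaches an explicit multiple of $(\log n)^2$, where the estimator collapses. Just before the collapse it is asymptotically minimax, constant included. The kernel may change sign, and it enters these results only through its curvature at the origin.

The three regimes are those of Derrida's random energy model [8] and of the sums of random exponentials of Ben Arous, Bogachev and Molchanov [2]. The closest works are those of Biroli and Mézard [4], who found these regimes for kernel density estimators, and of Zavatone-Veth and Pehlevan [13], who applied the random energy model to Nadaraya–Watson regression. Both use methods of statistical physics, positive kernels, and a dimension proportional to $\log n$. Effective dimensions also govern the collapse of importance weights [1, 3], and our consistency proof uses a truncation like that of Chatterjee and Diaconis [6]. In functional regression, Forzani, Fraiman and Llop [9] give sufficient conditions for consistency with discretely sampled curves, and logarithmic minimax rates are known up to constants [5, 11].

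Here the weights are signed products of strongly dependent factors, centred at a rough path. Two arguments handle this. A confinement estimate shows that the paths which carry weight never leave the top of the kernel. Log-concavity then turns logarithmic asymptotics into the exact tail ratios needed for limit laws.

Section 2 defines the estimator and states the results. Section 3 compares them with the simulations of [10]. The theorems are proved in Section 4, using lemmas from Section 5.

## 2 Estimation strategy and results

### 2.1 Estimation strategy

Fix $t\in(0,1]$ and a path $z:[0,1]\to\mathbb R^d$, and write $m=M_t$. We work conditionally on the times $0<S_1<\dots<S_m\le t$, which may depend on $n$. The co-processes $Z^1,\dots,Z^n$ are independent standard Brownian motions. Given these, $N^1,\dots,N^n$ are independent Poisson processes on $[0,t]$ with intensities $\lambda(\cdot,Z^k)$.

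For two kernels $\mathcal H$ and $K$, and with $(i)$ denoting the $i$-th coordinate, put

$$W_k=\prod_{j=1}^m\prod_{i=1}^d\frac1{\mathcal H(0)}\mathcal H\Big(\frac{(z_{S_j}-Z^k_{S_j})^{(i)}}{\eta}\Big),\qquad U_k=\frac1h\int_0^tK\Big(\frac{t-s}h\Big)\,dN^k_s,$$

and $\bar U_k=\mathbb E[U_k\mid Z^k]$. The plug-in estimator of [10] and its conditional mean are

$$\hat\lambda=\frac{\sum_kW_kU_k}{\sum_kW_k},\qquad \bar\lambda=\frac{\sum_kW_k\bar U_k}{\sum_kW_k}.$$

Both are set to $0$ if the denominator vanishes. For mean squared errors we use the projection $\check\lambda$ of $\hat\lambda$ onto $[0,\Theta]$, where $\Theta$ bounds the intensity.

### 2.2 Results

Our first assumptions concern the kernels and the target path.

**(H1)** $\mathcal H$ is $C^2$ near $0$, $\mathcal H(0)>0$, and $|\mathcal H(u)|\le\mathcal H(0)e^{-c_0u^2}$ on $\mathbb R$ for some $c_0>0$. We set $\kappa=-\mathcal H''(0)/\mathcal H(0)>0$.

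**(H2)** $K$ is bounded, vanishes outside $[0,1]$, and $\int K=1$.

**(H3)** $z=g+\sigma B$, where $\sigma\ge0$, $g$ is absolutely continuous with $g_0=0$ and $g'\in\mathbb L^2$, and $B$ is a fixed path outside the Wiener null set of Lemma 6.

Thus $\sigma=0$ gives smooth targets, while $g=0$, $\sigma=1$ gives almost every path of a new copy of the co-process. Define

$$D=\frac{d(2+\sigma^2)\sqrt{\kappa\,t\,m}}{8\eta},\qquad \gamma=\frac{d^2(2+\sigma^2)^2\,t}{32}.\tag{2.1}$$

All limits are taken as $n\to\infty$.

**(H4)** $m\to\infty$, $h\to0$, $\eta/\sqrt m\to0$ and $\eta\sqrt m/\log m\to\infty$.

In particular $D\to\infty$ and $\log D=o(m/D)$. A constant $\eta$ is allowed.

**(H5)** Uniformly over intervals $I\subset[0,t]$,
$$\frac tm\#\{j:S_j\in I\}=|I|+o\big(|I|+1/D\big).$$

For $s\le t$, complete $\vec y_S(s)$ with zeros to a vector of $\mathbb R^{dm}$. On this space put $\|x\|=|x|/\sqrt m$, where $|\cdot|$ is the Euclidean norm. For fixed $L,\Theta>0$, let $\Sigma$ be the class of intensities $\lambda(s,y)=\theta(s,\vec y_S(s))$ such that

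$$0\le\theta\le\Theta,\qquad|\theta(s,x)-\theta(s',x')|\le L\big(|s-s'|+\|x-x'\|\big).$$

**(H6)** The intensity, which may depend on $n$, belongs to $\Sigma$.

**(H7)** $\log(nh)/D\to\sqrt\alpha$ for some $\alpha\in(0,\infty]$.

The first theorem locates the threshold of consistency.

**Theorem 1.** *Assume (H1) to (H7).*

*(i) If $\alpha>1$, then $\hat\lambda-\lambda(t,z)\to0$ in probability.*

*(ii) If $\alpha<1$, then $\hat\lambda\to0$ in probability.*

Above the threshold, the maximal risk has an exact equivalent.

**Theorem 2.** *Assume (H1) to (H5) and (H7), with $\alpha>1$ and $hD\to0$. Then*

$$\sup_{\lambda\in\Sigma}\mathbb E\big(\check\lambda-\lambda(t,z)\big)^2\sim\frac{L^2\gamma}D=\frac{L^2d(2+\sigma^2)\,\eta}4\sqrt{\frac t{\kappa m}}.$$

**Corollary 3.** *Assume (H1) to (H3), (H5) and (H6). Take $\eta=n^{-1/(5+dm)}$ and $h=1/m$. Suppose that $m/\log n\to\infty$ and $m/(\log n)^2\to c\in[0,\infty)$, and put*

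$$c^*=\frac{64}{d^2(2+\sigma^2)^2\kappa\,t}.$$

*If $c<c^*$, then $\hat\lambda$ is consistent and the maximal risk of $\check\lambda$ is equivalent to $\frac14L^2d(2+\sigma^2)\sqrt{t/(\kappa m)}$. If $c>c^*$, then $\hat\lambda\to0$ in probability.*

Indeed, in this case $\eta\to1$, (H4) holds, $hD\to0$ and $\alpha=c^*/c$.

The next theorem shows that no estimator improves on the kernel estimator tuned just above its threshold.

**Theorem 4.** *Assume (H3), $m/(\log n\log\log n)\to\infty$, and (H5) with $\log n$ in place of $D$. Then*

$$\inf_{\lambda^\circ}\sup_{\lambda\in\Sigma}\mathbb E\big(\lambda^\circ-\lambda(t,z)\big)^2\sim\frac{L^2\gamma}{\log n},$$

*where $\lambda^\circ$ ranges over all estimators, including those which use the whole paths $Z^k$. For any kernels satisfying (H1) and (H2), there is a sequence $\epsilon_n\downarrow0$ such that $\check\lambda$ attains this risk with*

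$$h=(\log n)^{-2},\qquad\eta=(1+\epsilon_n)\frac{d(2+\sigma^2)\sqrt{\kappa tm}}{8\log n}.$$

We finally describe the fluctuations. Put $n_{\rm eff}=(\sum_kW_k)^2/\sum_kW_k^2$ and $\psi(x)=e^{ix}-1-ix$.

**Theorem 5.** *Assume (H1) to (H7) and $\lambda(t,z)\to\lambda_\infty>0$.*

*(i) If $\alpha>2$, then $n_{\rm eff}=n\,e^{-(4-2\sqrt2+o_{\mathbb P}(1))D}$ and*

$$(h\,n_{\rm eff})^{1/2}\,\frac{\hat\lambda-\bar\lambda}{(\hat\lambda\,\|K\|_2^2)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

*(ii) If $1<\alpha<2$, there are numbers $v_n=(nh)^{-(1-\alpha^{-1/2})^2+o(1)}$ such that $(\hat\lambda-\bar\lambda)/v_n$ converges in distribution to the $\alpha$-stable law with characteristic function*

$$u\mapsto\exp\Big(\lambda_\infty\int_0^1\!\!\int_0^\infty\psi\big(uxK(s)\big)\,\alpha x^{-\alpha-1}\,dx\,ds\Big).\tag{2.2}$$

*Remarks.* When Theorems 2 and 4 both apply and $h=n^{-o(1)}$, the risk of $\check\lambda$ is $\sqrt\alpha$ times the minimax risk. Working in the Gaussian regime therefore costs a factor larger than $\sqrt2$. Theorem 5 is centred at $\bar\lambda$ because the worst-case bias dominates the fluctuations.

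The effective dimension at a Brownian path is $3/2$ times that at a smooth path. So for a range of sample sizes the estimator is consistent at every smooth path and collapses at almost every path of the co-process itself.

The central limit theorem of [10], without trimming, has $(\mathcal H(0)/\|\mathcal H\|_2^2)^{dm}\sum_kW_k$ in place of $n_{\rm eff}$. By the proof of Theorem 5(i), the ratio of this quantity to $n_{\rm eff}$ is
$$\big(\mathcal H(0)/\|\mathcal H\|_2^2\big)^{dm}e^{-(2\sqrt2-2+o_{\mathbb P}(1))D}.$$
As $D=o(m)$, it tends to $0$ or $\infty$ for every kernel. The normalization must therefore be changed under dense observation.

We do not treat $\alpha=0$, $\alpha=1$, or the limit law at $\alpha=2$.

**Example 1.** Let $S_j=\Delta_n(\tau_1+\dots+\tau_j)$ with $\Delta_n\to0$, where the $\tau_j$ are positive and i.i.d., with mean $1$ and a finite exponential moment. This covers Poisson times and the renewal times simulated in [10].

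Fix $\epsilon>0$. By Chernoff's bound and the Borel–Cantelli lemma, there is $C$ such that, almost surely for large $q$,
$$|\tau_{j+1}+\dots+\tau_{j+k}-k|\le\epsilon k+C\log q\qquad(0\le j,k\le q).$$
An interval $I\subset[0,t]$ containing $k$ observation times thus satisfies $\big||I|-\Delta_nk\big|\le\Delta_n(\epsilon k+C'\log m)$. Moreover $m\sim t/\Delta_n$, and (H4) gives $(\log m)/m=o(1/D)$. Hence (H4) implies (H5) almost surely.

**Example 2.** The kernel used in [10] is $\mathcal H(u)=\frac98(1-\frac53u^2)\mathbf 1_{|u|\le1}$. It changes sign and satisfies (H1) with $c_0=\log\frac32$ and $\kappa=\frac{10}3$. For $d=1$ and a Brownian target, the critical number of observation times in Corollary 3 is

$$m\sim\frac{32}{15\,t}(\log n)^2.$$

## 3 The simulation study revisited

The table below gives the normalized root mean squared errors (NRMSE) reported in Table 1 of [10] at $t=0.9$, where $m=59$. We compute $D$ from (2.1) with $d=\sigma=1$ and $\kappa=10/3$. The bandwidths of that experiment are not reported, so we take the recommended $\eta=n^{-1/64}$ and ignore $h$.

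| $n$ | 100 | 250 | 500 | 1,000 | 10,000 |
|---|---|---|---|---|---|
| $D$ | 5.36 | 5.44 | 5.50 | 5.56 | 5.76 |
| $(\log n/D)^2$ | 0.74 | 1.03 | 1.28 | 1.54 | 2.56 |
| NRMSE in [10] | 3.34 | 2.27 | 9.06 | 0.35 | 0.07 |

The effective dimension is below $6$, so the threshold $e^D$ amounts to a few hundred trajectories. The errors are large and erratic near it, and small well above it. This comparison is only an illustration, since our results are asymptotic.

## 4 Proofs

The letters $C,c$ denote positive constants which depend neither on $n$ nor on $\lambda\in\Sigma$. A sequence is *negligible* if it is $O(D^{-q})$ for every $q$. We drop the index $k$ for a generic trajectory.

Put $V=-\log|\mathcal H/\mathcal H(0)|$, with values in $[0,\infty]$. By (H1), $V(u)\ge c_0u^2$ everywhere and $V(u)\sim\kappa u^2/2$ at $0$. Choose $\delta_0\in(0,1]$ such that, on $[-\delta_0,\delta_0]$, $\mathcal H$ is positive, $V$ is convex and $V(u)\le\kappa u^2$. With $Y=z-Z$, define

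$$\mathcal E=\sum_{j,i}V\big(Y^{(i)}_{S_j}/\eta\big),\qquad\mathcal E_0=\frac\kappa{2\eta^2}\sum_j|Y_{S_j}|^2=\frac{D^2}\gamma\|\vec Y_S(t)\|^2,$$

$$T_\delta=\Big\{\max_{j,i}|Y^{(i)}_{S_j}|\le\delta(\eta\wedge1)\Big\},\qquad T=T_{\delta_0}.$$

Thus $|W|=e^{-\mathcal E}$, and $W>0$ on $T$. We write $T^k$ for the event $T$ of the $k$-th trajectory.

Given $Z$, the variable $|hU|$ is at most $\|K\|_\infty$ times a Poisson variable of mean at most $\Theta h$. Hence

$$\mathbb P(U\ne0\mid Z)\le\Theta h,\qquad\mathbb E\big[|hU|^\beta\mid Z\big]\le Ch\quad(0<\beta\le2).\tag{4.1}$$

On $T$ the values $Z_{S_j}$ are bounded by a constant. By (H5), the proportion of observation times in $(t-h,t]$ is at most $Ch+o(1/D)$. So, on $T$,

$$\begin{aligned}\sup_{t-h\le s\le t}|\lambda(s,Z)-\lambda(t,Z)|&\le C\sqrt h+o(D^{-1/2}),\\ |\lambda(t,Z)-\lambda(t,z)|&\le L\sqrt{\gamma\mathcal E_0}/D\le C\sqrt{\mathcal E}/D.\end{aligned}\tag{4.2}$$

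Let $G(y)=\mathbb P(T,\mathcal E\le y)$. When $\alpha<\infty$, Lemma 9(a) provides $y_n\sim D/\sqrt\alpha$ with $nh\,G(y_n)=1$. Put $b=e^{-y_n}$. Lemma 9(b) then gives $\beta_n\to\alpha$ such that, for every $x>0$,

$$\begin{gathered}nh\,\mathbb P(T,W/b\ge x)\to x^{-\alpha},\qquad nh\,\mathbb P(T,W/b\ge x)\le x^{-\beta_n},\\ nh\,\mathbb E\big[|W/b|^{\beta_n};T^c\big]\to0.\end{gathered}\tag{4.3}$$

### 4.1 Proof of Theorem 1

(i) Fix $\epsilon\in(0,1)$ with $1+\epsilon<\sqrt\alpha$. Choose $\delta\le\delta_0$ so that $|\mathcal E-\mathcal E_0|\le\epsilon\mathcal E_0$ on $T_\delta$. Set

$$\mathcal A=T_\delta\cap\{|\mathcal E/D-1|\le\epsilon\},\qquad\mu=\mathbb E[W;\mathcal A],\qquad\lambda^*=\mathbb E[W\bar U;\mathcal A]/\mu.$$

By Lemma 8, $\mathbb E[|W|;\mathcal A^c]/\mu$ is negligible and $\mu\sim\mathbb E|W|=e^{-(2+o(1))D}$. On $\mathcal A$ we have $0<W\le e^{-(1-\epsilon)D}$. Using (4.1), bound the terms outside $\mathcal A$ by their first moment and the others by their variance:

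$$\mathbb E\Big|\frac1{n\mu}\sum_kW_kU_k-\lambda^*\Big|\le C\,\frac{\mathbb E[|W|;\mathcal A^c]}\mu+C\Big(\frac{e^{-(1-\epsilon)D}}{nh\mu}\Big)^{1/2}.$$

The last fraction equals $e^{(1+\epsilon+o(1))D}/(nh)$, so the right side is negligible. The same argument with $U_k$ replaced by $1$ shows that

$$\mathbb E\Big|\frac1{n\mu}\sum_kW_k-1\Big|\ \text{ is negligible.}\tag{4.4}$$

Since $\lambda^*$ is bounded, Markov's inequality at level $D^{-2}$ gives, uniformly over $\Sigma$,

$$\mathbb P\big(|\hat\lambda-\lambda^*|>1/D\big)\ \text{ is negligible.}\tag{4.5}$$

Now $\lambda^*$ is an average of $\bar U=\int_0^1K(s)\lambda(t-hs,Z)\,ds$ under a probability measure carried by $\mathcal A$. On that event,

$$\frac{1-\epsilon}{1+\epsilon}\,\frac\gamma D\le\|\vec Y_S(t)\|^2\le\frac{1+\epsilon}{1-\epsilon}\,\frac\gamma D.\tag{4.6}$$

Together with (4.2), this yields

$$|\lambda^*-\lambda(t,z)|\le L\Big(\frac{1+\epsilon}{1-\epsilon}\,\frac\gamma D\Big)^{1/2}+C\sqrt h+o(D^{-1/2}),\tag{4.7}$$

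which tends to $0$.

(ii) Put $w_k=W_k/b$, so that $\hat\lambda=\big(\sum_kw_k\,hU_k\big)\big/\big(h\sum_kw_k\big)$.

We first show that the numerator is bounded in probability. For large $n$ we have $\beta_n<1$. By subadditivity of $x\mapsto x^{\beta_n}$, (4.1) and (4.3),

$$\mathbb E\Big|\sum_kw_k\,hU_k\,(1-\mathbf 1_{T^k})\Big|^{\beta_n}\le Cnh\,\mathbb E\big[|w|^{\beta_n};T^c\big]\to0.$$

Let $x\ge1$. The probability that some $k$ satisfies $T^k$, $w_k\ge x$ and $U_k\ne0$ is at most $\Theta x^{-\beta_n}$, which is small for large $x$. The terms with $T^k$ and $w_k<x$ have total absolute mean at most $C\int_0^xu^{-\beta_n}du$, which is bounded in $n$. This proves the claim.

For the denominator, the number of $k$ satisfying $T^k$ and $w_k\ge x$ is binomial, with mean equivalent to $x^{-\alpha}/h\to\infty$. Therefore

$$h\sum_kw_k\mathbf 1_{T^k}\ge(1+o_{\mathbb P}(1))\,x^{1-\alpha}.$$

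As $x$ is arbitrary, the left side tends to infinity in probability. By Lemma 10, so does $h\sum_kw_k$. ∎

### 4.2 Proof of Theorem 2

Projection onto $[0,\Theta]$ is $1$-Lipschitz and makes the loss at most $\Theta^2$. Since $h=o(1/D)$, (4.5) and (4.7) give

$$\limsup_n\,D\sup_{\lambda\in\Sigma}\mathbb E\big(\check\lambda-\lambda(t,z)\big)^2\le L^2\gamma\,\frac{1+\epsilon}{1-\epsilon}.$$

Conversely, take $\theta(s,x)=\Theta\wedge L\|x-\vec z_S(t)\|$, for which $\lambda(t,z)=0$. By (4.2) and (4.6), $\lambda^*\to0$ and

$$\lambda^*\ge L\Big(\frac{1-\epsilon}{1+\epsilon}\,\frac\gamma D\Big)^{1/2}-o(D^{-1/2}).$$

By (4.5), the corresponding lower limit is at least $L^2\gamma(1-\epsilon)/(1+\epsilon)$. Let $\epsilon\to0$. ∎

### 4.3 Proof of Theorem 4

Under the assumption on $m$, any $\eta$ for which $D\asymp\log n$ satisfies the conditions in (H4) and (H5). Take the bandwidths of the statement with a fixed $\epsilon>0$ in place of $\epsilon_n$. Then $D=\log n/(1+\epsilon)$, and Theorem 2 gives a maximal risk equivalent to $(1+\epsilon)L^2\gamma/\log n$. A diagonal argument provides $\epsilon_n$ and the upper bound.

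For the lower bound, fix $a\in(0,1)$, put $r^2=a\gamma/\log n$, and consider

$$\theta_\pm(s,x)=\frac\Theta2\pm L\big(r-(t-s)-\|x-\vec z_S(t)\|\big)_+.$$

For large $n$ these define intensities $\lambda_\pm\in\Sigma$ with $\lambda_\pm(t,z)=\Theta/2\pm Lr$. Choose a rational $t'<t$ with $2t'/t>1+a$. Once $r<t-t'$, the functions $\lambda_+(\cdot,Z)$ and $\lambda_-(\cdot,Z)$ coincide outside the event

$$F=\Big\{\frac1m\sum_{S_j\le t'}|Y_{S_j}|^2<r^2\Big\}.$$

To bound $\mathbb P(F)$, take a Gaussian kernel and the bandwidth for which $D=\log n$. The number of observation times in $[0,t']$ is equivalent to $mt'/t$, so the effective dimension on $[0,t']$ is equivalent to $Dt'/t$. Lemma 8 on $[0,t']$ and Markov's inequality give

$$\mathbb P(F)\le e^{aD}\,\mathbb E\exp\Big(-\frac{D^2}{\gamma m}\sum_{S_j\le t'}|Y_{S_j}|^2\Big)=n^{a-2t'/t+o(1)}=o(1/n).$$

With probability tending to one, $F$ occurs for none of the $n$ trajectories. On this event the data have the same law under $\lambda_+$ and $\lambda_-$. For every real number, the average of its squared distances to $\Theta/2+Lr$ and $\Theta/2-Lr$ is at least $L^2r^2$. The minimax risk is therefore at least $(1-o(1))L^2r^2$. Let $a\to1$. ∎

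### 4.4 Proof of Theorem 5

Let $w_k$ be real functions of the $Z^k$. By the exponential formula for Poisson processes, the characteristic function of $h\sum_kw_k(U_k-\bar U_k)$ given the co-processes is $\exp(\sum_k\Psi_k)$, where

$$\Psi_k=h\int_0^1\psi\big(uw_kK(s)\big)\lambda(t-hs,Z^k)\,ds,\qquad|\Psi_k|\le Ch\,(|w_k|\wedge w_k^2).$$

By bounded convergence, it suffices to find the limit in probability of $\sum_k\Psi_k$ for each fixed $u$.

(i) Let $\nu=\mathbb EW^2$ and $w_k=W_k/\sqrt{nh\nu}$. Choose $\epsilon>0$ with $\sqrt2+2\epsilon<\sqrt\alpha$, and put $\mathcal B=T\cap\{|\mathcal E/D-2^{-1/2}|\le\epsilon\}$.

By Lemma 8, $\nu=e^{-(2\sqrt2+o(1))D}$, and the trajectories outside $\mathcal B$ contribute $o(1)$ in mean to $h\sum_kw_k^2$. The same then holds for their contribution to $\sum_k|\Psi_k|$. On $\mathcal B$,

$$w^2\le e^{(\sqrt2+2\epsilon+o(1))D}/(nh)\to0.$$

Chebyshev's inequality therefore gives $h\sum_kw_k^2=\sum_kW_k^2/(n\nu)\to1$ in probability. By (4.2), uniformly on $\mathcal B$,

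$$\Psi=-\big(\tfrac12u^2\lambda_\infty\|K\|_2^2+o(1)\big)\,hw^2.$$

It follows that

$$\Big(\frac h{n\nu}\Big)^{1/2}\Big(\sum_kW_k\Big)(\hat\lambda-\bar\lambda)\xrightarrow{\mathcal D}\mathcal N\big(0,\lambda_\infty\|K\|_2^2\big).$$

We conclude with (4.4), Theorem 1(i) and Slutsky's lemma. The size of $n_{\rm eff}$ follows from $n_{\rm eff}=(1+o_{\mathbb P}(1))\,n\mu^2/\nu$.

(ii) Let $w_k=W_k/b$. For large $n$ we have $1<\beta_n<2$, so $|\Psi_k|\le Ch|w_k|^{\beta_n}$. By (4.3), the trajectories outside $T$ contribute $o(1)$ in mean to $\sum_k|\Psi_k|$. Integrating the tail bound in (4.3), those in $T$ with $w_k\notin[\epsilon,1/\epsilon]$ contribute at most $C(\epsilon^{2-\beta_n}+\epsilon^{\beta_n-1})$ in mean.

On $T\cap\{\epsilon\le w\le1/\epsilon\}$ we have $\mathcal E=O(D)$, so (4.2) shows that $\lambda(t-hs,Z)\to\lambda_\infty$ uniformly. By (4.3), the sum of the corresponding $\Psi_k$ has variance $O(h)$, and its mean converges to

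$$\lambda_\infty\int_0^1\!\!\int_\epsilon^{1/\epsilon}\psi\big(uxK(s)\big)\,\alpha x^{-\alpha-1}\,dx\,ds.$$

Letting $\epsilon\to0$, we find that $(h/b)(\sum_kW_k)(\hat\lambda-\bar\lambda)$ has the limit law (2.2). By (4.4) we may take

$$v_n=\frac b{nh\,\mathbb E|W|}=\exp\Big(-\big(\alpha^{-1/2}+\alpha^{1/2}-2+o(1)\big)D\Big),$$

which has the stated form. ∎

## 5 Appendix

Lemmas 7 to 10 assume (H1) and (H3) to (H5); they do not involve $h$. In Lemmas 6 and 7, and in the first part of Lemma 8, we argue with $d=1$. The general case follows because the coordinates are independent and $\mathcal E$ is a sum over coordinates.

For an integer $J$, the *blocks* are the intervals $I_l=((l-1)t/J,\,lt/J]$ for $1\le l\le J$. We write $O_J(y)$ for the sum of the squared oscillations of a path $y$ over the blocks.

The first lemma collects standard facts. Part (c) is the Laplace transform form of a small ball estimate around a random centre, a subject studied by Dereich [7].

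**Lemma 6.** *For Wiener-almost every $B$, the path $z=g+\sigma B$ has the following properties, at the horizon $t$ and at every smaller positive rational horizon.*

*(a) Its oscillation on intervals of length $\ell\le1/2$ is at most $C\sqrt{\ell\log(1/\ell)}$.*

*(b) There is $C$ such that $\mathbb P(O_J(Y)>C)\le e^{-J}$ for all $J$.*

*(c) As $\omega\to\infty$, $\ \log\mathbb E\exp\big(-\frac{\omega^2}2\int_0^tY_s^2\,ds\big)\sim-(2+\sigma^2)\,\omega t/4$.*

*Proof.* Part (a) follows from Lévy's modulus of continuity and, for $g$, from the Cauchy–Schwarz inequality.

The variable $O_J(Z)$ is $t/J$ times a sum of $J$ independent copies of the squared range of Brownian motion on $[0,1]$. This squared range has an exponential moment, so $\mathbb P(O_J(Z)>C)\le e^{-J}$ for some $C$. By the Borel–Cantelli lemma, $\sup_JO_J(B)<\infty$ almost surely. Also $O_J(g)\le\int g'^2$. This proves (b).

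For (c), put $q_i=\pi(i-\frac12)/t$ and $e_i(s)=\sqrt{2/t}\sin(q_is)$. The variables $q_i\langle Z,e_i\rangle$ are independent standard Gaussians. With $\zeta_i=q_i\langle z,e_i\rangle$, integration coordinate by coordinate gives

$$\mathbb E\exp\Big(-\frac{\omega^2}2\int_0^tY^2\Big)=(\cosh\omega t)^{-1/2}\exp\Big(-\frac12\sum_{i\ge1}\frac{\omega^2}{\omega^2+q_i^2}\,\zeta_i^2\Big).$$

The contribution of $g$ to $(\zeta_i)$ is square summable. By the strong law, the Cesàro means of $\zeta_i^2$ therefore tend to $\sigma^2$ for almost every $B$. The coefficients $\omega^2/(\omega^2+q_i^2)$ are at most $1$, decrease in $i$, and sum to $\frac12\omega t\tanh\omega t$. Summation by parts shows that the series equals $(\sigma^2+o(1))\,\omega t/2$. ∎

The next lemma is the confinement estimate.

**Lemma 7.** *For every $\delta>0$, the ratio $\mathbb E[e^{-\beta\mathcal E};T_\delta^c]\big/\mathbb Ee^{-\beta\mathcal E}$ is negligible, uniformly for $\beta$ in compact subsets of $(0,\infty)$.*

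*Proof.* **Rescaling.** Take $J=\lceil D\rceil$ and $\ell=t/J$, and put

$$X=\frac Y{\sqrt\ell},\qquad x_l=X_{l\ell},\qquad X_l^*=\sup_{I_l}|X|,\qquad\Lambda=\frac\eta{\sqrt\ell},\qquad\Lambda'=\frac{\delta(\eta\wedge1)}{\sqrt\ell}.$$

Then $x_0=0$, and $T_\delta^c$ implies $X_l^*>\Lambda'$ for some $l$.

Since $D^2\asymp m/\eta^2$, we have $\Lambda^2\asymp m/D$. By (H5), this is also the order of the number of observation times in each block. So $\mathcal E_l=\sum_{S_j\in I_l}V(X_{S_j}/\Lambda)$ satisfies, for $1\le l\le J$,

$$\mathcal E_l\ge c\inf_{I_l}X^2,\qquad\text{and}\qquad\mathcal E_l\le C(X_l^*)^2\ \text{ if }X_l^*\le\delta_0\Lambda.\tag{5.1}$$

By Lemma 6(a), the oscillation of $z/\sqrt\ell$ on each block is at most $\rho=C\sqrt{\log D}\ge1$. By (H4), $\rho=o(\Lambda')$ and $\rho=o(\Lambda)$.

**One block.** The sequence $(x_l)$ is a Markov chain. Its transition density $p_l(x,\cdot)$ is Gaussian, with variance $1$ and mean within $\rho$ of $x$. Given the chain, the blocks are independent. On $I_l$, the process $X$ is then the sum of the linear interpolation of its endpoints, a standard Brownian bridge in rescaled time, and a function bounded by $\rho$. Let $\Upsilon$ be the supremum of the absolute value of the bridge, so that $\mathbb Ee^{\Upsilon^2}<\infty$. Define

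$$k_l(x,y)=p_l(x,y)\,\mathbb E\big[e^{-\beta\mathcal E_l}\mid x_{l-1}=x,\ x_l=y\big].$$

Define $k_l^*$ in the same way, with the additional factor $\mathbf 1\{X_l^*>\Lambda'\}$ inside the expectation.

The oscillation of $X$ on $I_l$ is at most $R=|y-x|+2\Upsilon+2\rho$. Hence $(X_l^*)^2\le2\inf_{I_l}X^2+2R^2$. By (5.1), for a sufficiently small constant $a\in(0,1/48]$,

$$2a(X_l^*)^2-\beta\mathcal E_l\le4aR^2\le\tfrac14(y-x)^2+\Upsilon^2+\rho^2.$$

Moreover $p_l(x,y)\le e^{\rho^2/2-(y-x)^2/4}$ and $X_l^*\ge|y|$. So there is a constant $C_1$ such that, for all $x,y$,

$$k_l(x,y)\le e^{C_1\rho^2-ay^2},\qquad k_l^*(x,y)\le e^{C_1\rho^2-ay^2-a\Lambda'^2}.\tag{5.2}$$

For a lower bound, restrict the expectation to $\{\Upsilon\le1\}$ and use the second part of (5.1). After increasing $C_1$,

$$k_l(x,y)\ge e^{-C_1(\rho^2+x^2+y^2)}\qquad\text{if }|x|\vee|y|+\rho+1\le\delta_0\Lambda.\tag{5.3}$$

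**Excursions.** Let $\mathbb Q$ have density proportional to $e^{-\beta\mathcal E}$ with respect to $\mathbb P$. Under $\mathbb Q$, the vector $(x_1,\dots,x_J)$ has density proportional to $\prod_lk_l(x_{l-1},x_l)$. Given this vector, the event $\{X_l^*>\Lambda'\}$ has probability $k_l^*/k_l$. Add a last site $x_{J+1}=0$ with $k_{J+1}(\cdot,0)=1$, which obeys the bounds on $k_l$ in (5.2) and (5.3).

Let $A$ be a constant multiple of $\rho$, large enough that

$$\int_{|y|>A}e^{-ay^2}dy\le e^{-3C_1\rho^2}.$$

For large $n$, (5.3) applies whenever $|x|,|y|\le A$. If $X_l^*>\Lambda'$, there are indices $0\le p<l\le q\le J+1$ such that $|x_p|,|x_q|\le A$ and $|x_i|>A$ for all $p<i<q$.

Fix $p,l,q$ and condition on all $x_i$ with $i\le p$ or $i\ge q$, where $|x_p|,|x_q|\le A$. Consider the conditional probability that $X_l^*>\Lambda'$ and that all intermediate $|x_i|$ exceed $A$. It is a ratio of two integrals over the intermediate $x_i$. Bound the numerator by (5.2). In the denominator, restrict these $x_i$ to $[-\frac12,\frac12]$ and use (5.3). The ratio is at most

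$$\frac{e^{C_1\rho^2(q-p)-a\Lambda'^2}\;e^{-3C_1\rho^2(q-p-1)}}{e^{-2C_1\rho^2(q-p)-2C_1A^2}}=e^{3C_1\rho^2+2C_1A^2-a\Lambda'^2}.$$

Summing over $p,l,q$ gives $\mathbb Q(T_\delta^c)\le(J+1)^3e^{C\rho^2-a\Lambda'^2}$. This is negligible, since $\rho^2\asymp\log D=o(\Lambda'^2)$. ∎

**Lemma 8.** *For every $\beta>0$,*

$$\log\mathbb E|W|^\beta\sim-2\sqrt\beta\,D.$$

*Moreover, for all $\delta,\epsilon>0$, the complement of $T_\delta\cap\{|\mathcal E/D-\beta^{-1/2}|\le\epsilon\}$ contributes a negligible fraction of $\mathbb E|W|^\beta$.*

*Proof.* We first treat $\mathcal E_0$. Put

$$Q=\int_0^tY^2,\qquad Q_S=\frac tm\sum_jY_{S_j}^2,\qquad\omega^2=\frac{\kappa m}{t\eta^2},$$

so that $\mathcal E_0=\omega^2Q_S/2$ and $\omega\asymp D$. By Lemma 6(c) and (2.1), $\Phi(\beta)=\mathbb Ee^{-\beta\omega^2Q/2}$ satisfies $\log\Phi(\beta)\sim-2\sqrt\beta D$.

Fix $\epsilon\in(0,1)$ and an integer $R$, and take $J=R\lceil D\rceil$. For $s,s'$ in the same block $I_l$,

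$$Y_s^2\le(1+\epsilon)Y_{s'}^2+\tfrac2\epsilon\operatorname{osc}(Y,I_l)^2.$$

By (H5), each block contains $(1+o(1))m/J$ observation times. Averaging within blocks and summing gives, for large $n$,

$$Q_S\le(1+2\epsilon)Q+\frac{3t}{\epsilon J}O_J(Y),$$

and the same inequality with $Q$ and $Q_S$ exchanged. By Lemma 6(b), with $C$ independent of $R$ and $\epsilon$,

$$e^{-CD/(\epsilon R)}\Big(\Phi\big((1+2\epsilon)\beta\big)-e^{-RD}\Big)\le\mathbb Ee^{-\beta\mathcal E_0}\le e^{CD/(\epsilon R)}\,\Phi\Big(\frac\beta{1+2\epsilon}\Big)+e^{-RD}.$$

Let $n\to\infty$, then $R\to\infty$, then $\epsilon\to0$. We obtain $\log\mathbb Ee^{-\beta\mathcal E_0}\sim-2\sqrt\beta D$.

For small $\delta$ we have $(1-\epsilon)\mathcal E_0\le\mathcal E\le(1+\epsilon)\mathcal E_0$ on $T_\delta$. Lemma 7 applies both to $\mathcal E$ and to $\mathcal E_0$, which corresponds to a Gaussian kernel. So inserting or removing $\mathbf 1_{T_\delta}$ changes each Laplace transform by a factor $1+o(1)$. Letting $\epsilon\to0$ proves the first assertion.

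For the second, Lemma 7 handles $T_\delta^c$. Put $x=\beta^{-1/2}$. For small $s>0$,

$$\frac{\mathbb E[e^{-\beta\mathcal E};\mathcal E>(x+\epsilon)D]}{\mathbb Ee^{-\beta\mathcal E}}\le e^{-s(x+\epsilon)D}\,\frac{\mathbb Ee^{-(\beta-s)\mathcal E}}{\mathbb Ee^{-\beta\mathcal E}}=e^{(-s\epsilon+O(s^2)+o(1))D},$$

which is negligible. The event $\{\mathcal E<(x-\epsilon)D\}$ is treated in the same way, with $\beta+s$. ∎

**Lemma 9.** *Let $G(y)=\mathbb P(T,\mathcal E\le y)$.*

*(a) The function $\log G$ is finite and concave on $(0,\infty)$, and $D^{-1}\log G(xD)\to-1/x$ for every $x>0$.*

*(b) Suppose that $y_n/D\to x\in(0,\infty)$, and let $\beta_n$ be the slope of a supporting line of $\log G$ at $y_n$. Then $\beta_n\to x^{-2}$ and, for every real $u$,*

$$\frac{G(y_n+u)}{G(y_n)}\le e^{\beta_nu},\qquad\frac{G(y_n+u)}{G(y_n)}\to e^{u/x^2}.$$

*Moreover $\mathbb E[|W|^{\beta_n};T^c]=o\big(G(y_n)e^{-\beta_ny_n}\big)$.*

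*Proof.* (a) The vector $\vec Y_S(t)$ has a positive log-concave density. Since $V$ is convex on $[-\delta_0,\delta_0]$, the pairs $(\vec Y_S(t),y)$ satisfying $T$ and $\mathcal E\le y$ form a convex set. Prékopa's theorem [12] states that marginals of log-concave functions are log-concave. Hence $G$ is log-concave. It is positive on $(0,\infty)$ and zero elsewhere.

Take $\beta=x^{-2}$. Markov's inequality and Lemma 8 give

$$G(xD)\le e^{\beta xD}\,\mathbb Ee^{-\beta\mathcal E}=e^{-(1/x+o(1))D}.$$

The second part of Lemma 8 gives

$$G\big((x+\epsilon)D\big)\ge(1-o(1))\,e^{\beta(x-\epsilon)D}\,\mathbb Ee^{-\beta\mathcal E}=e^{-(1/x+\epsilon/x^2+o(1))D}.$$

Replace $x$ by $x-\epsilon$ in this last bound and let $\epsilon\to0$.

(b) By concavity, all slopes of $\log G$ within a bounded distance of $y_n$ lie between the slopes of its chords over $[(x+\epsilon)D,(x+2\epsilon)D]$ and $[(x-2\epsilon)D,(x-\epsilon)D]$. By (a), both chord slopes tend to $x^{-2}+O(\epsilon)$. This proves the two limits. The inequality is the definition of a supporting line.

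That inequality says that $e^{-\beta_ny}G(y)$ is maximal at $y_n$. So, for any constant $A$,

$$\mathbb E[e^{-\beta_n\mathcal E};T]=\beta_n\int_0^\infty e^{-\beta_ny}G(y)\,dy\le\beta_nAD\,G(y_n)e^{-\beta_ny_n}+e^{-\beta_nAD}.$$

By (a), $G(y_n)e^{-\beta_ny_n}\ge e^{-CD}$. For $A$ large, the right side is therefore $O(D)\,G(y_n)e^{-\beta_ny_n}$. By Lemma 7, $\mathbb E[|W|^{\beta_n};T^c]$ is a negligible multiple of the left side. ∎

The last lemma shows that negative weights cannot cancel the denominator, even where the law of large numbers fails.

**Lemma 10.** *If $\liminf(\log n)/D>0$, then*

$$\sum_k|W_k|(1-\mathbf 1_{T^k})=o_{\mathbb P}\Big(\sum_kW_k\mathbf 1_{T^k}\Big).$$

*Proof.* By Lemma 9(a), the concave function $\log G(y)-y$ has a maximizer $y^*\sim D$. We choose a point $y$ and a slope $\beta$ as follows.

- If $nG(y^*)\ge1$, put $y=y^*$ and $\beta=1$.
- Otherwise, let $y>y^*$ solve $nG(y)=1$, and let $\beta\le1$ be the slope of a supporting line of $\log G$ at $y$. Such a $y$ exists and is $O(D)$, by Lemma 9(a) and the assumption on $n$.

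Arguing along subsequences, we may assume that $y/D\to x\in[1,\infty)$. Put $s=nG(y)e^{-y}$. In both cases $nG(y)\ge1$ and $s^\beta=nG(y)e^{-\beta y}$. Subadditivity and Lemma 9(b) give

$$\mathbb E\Big(\sum_k|W_k|(1-\mathbf 1_{T^k})\Big)^\beta\le n\,\mathbb E\big[|W|^\beta;T^c\big]=o(s^\beta).$$

So this sum is $o_{\mathbb P}(s)$.

On the other hand, the number of $k$ satisfying $T^k$ and $W_k\ge e^{-y-u}$ is binomial, with mean equivalent to $e^{u/x^2}nG(y)$. For large fixed $u$, Chebyshev's inequality shows that it exceeds $nG(y)$ with probability at least $1-4e^{-u/x^2}-o(1)$. In that case $\sum_kW_k\mathbf 1_{T^k}\ge e^{-u}s$. Since $u$ can be taken arbitrarily large, the proof is complete. ∎
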